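# A Rigidity Result for the Convexification of Equilibrium Problems on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which equilibrium problems become quasiconvex, exactly or up to an arbitrarily small uniform error, when the feasible set is identified with a convex subset of a Hadamard manifold of the same dimension. We give a complete local answer for bifunctions that measure the deviation from a hypersurface moving in a smooth nondegenerate family. In dimension two, the error can be made arbitrarily small iff the curves of the family are the geodesics of one smooth metric of nonpositive curvature, or the trajectories of a Newton equation $u''=f(\tau,u)$. It can be made zero only in the first case. In higher dimensions, both properties hold iff the hypersurfaces are hyperplanes in suitable coordinates. No bounds are imposed on the approximating metrics. As consequences, we obtain a planar problem that is quasiconvex for a Riemannian metric but cannot be approximately convexified on Hadamard surfaces, and a finite pseudoline arrangement that no Hadamard surface realizes by geodesics.

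**Keywords** Equilibrium problem · Hadamard manifold · Hidden convexity · Projective structure · Pseudoline arrangement

**AMS subject classification** 90C33 · 90C26 · 53C24 · 53B10 · 52C30

## 1 Introduction

Equilibrium problems on Hadamard manifolds have a well-developed existence theory. Colao et al. [1] treated scalar problems, Batista, Bento and Ferreira [2] treated generalized vector problems, and later developments include [3,4]. A principal motivation, stated in [2, Remark 3.4], is that a nonconvex problem may become quasiconvex after a change of metric; see Udriste [5], Rapcsák [6] and da Cruz Neto et al. [7]. Recently, Boumal, Criscitiello and Rebjock [8] convexified in this way every smooth function with a global Polyak–Łojasiewicz inequality on a complete contractible manifold.

An equilibrium problem is more demanding, because one metric must serve all the functions $F(x,\cdot)$. How far does the method reach? Kristály et al. [9] showed that certain convexity assumptions force a *given* Hadamard manifold to be flat. The closest work in which the metric is unknown is the solution of R. Liouville's metrizability problem by Bryant, Dunajski and Eastwood [10]. It gives differential conditions for a family of plane curves to consist exactly of geodesics. Such conditions say nothing about uniformly small perturbations of the data, or about finitely many constraints. Nonpositive curvature does have some flexibility here: Aichholzer et al. [11] realized by geodesics of a simple polygon a configuration that Pappus' theorem forbids in the Euclidean plane.

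In this paper, we determine the uniform closure of the convexifiable problems, locally and within a class that extends [2, Example 3.1]. The main case is dimension two. There the class contains one problem for each germ of a smooth second-order differential equation, and we show that approximation adds only Newton equations. The approximating metrics may collapse, their curvatures may be unbounded below, and the changes of variables need only be homeomorphisms. The proof recovers a smooth structure from the order of crossings and the sign of the curvature. In higher dimensions, a classical argument of the "axiom of planes" type shows that, within our class, a Hadamard metric achieves nothing beyond a change of coordinates.

Section 2 contains the definitions and some elementary geometry. The main theorem and its consequences are stated and proved in Sect. 3. Section 4 lists what remains open.

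## 2 Notations and Basic Definitions

A *Hadamard manifold* is a smooth, complete, simply connected Riemannian manifold of nonpositive curvature. A function on a convex subset is *quasiconvex* iff its sublevel sets are convex. The equilibrium problem for $F:\Omega\times\Omega\to\mathbb R$ asks for $x^*\in\Omega$ with $F(x^*,y)\ge0$ for all $y\in\Omega$. For this problem, the convexity hypothesis of [2, Theorem 3.1] is that each $F(x,\cdot)$ be quasiconvex.

**Definition 2.1** Let $U\subset\mathbb R^m$ be open. A bifunction $F$ is *convexifiable on $U$* iff there is a homeomorphism $\iota$ of $U$ onto a convex subset of an $m$-dimensional Hadamard manifold such that $F(x,\iota^{-1}(\cdot))$ is quasiconvex for all $x\in U$. It is *almost convexifiable on $U$* iff it is a uniform limit on $U\times U$ of bifunctions convexifiable on $U$, each with its own manifold and homeomorphism. Either property holds *near $z_0$* iff it holds on some open neighborhood of $z_0$.

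On a Hadamard surface, $\kappa$ denotes the measure $|K|\,d\mathrm{Area}$, where $K$ is the curvature.

**Lemma 2.1** *Let $L_1,L_2,L_3$ be oriented complete geodesics of an oriented Hadamard surface. Suppose that, for $i<j$, $L_j$ crosses $L_i$ from right to left at an angle $\theta_{ij}\in(0,\pi)$. Let $T$ be the triangle they bound, possibly a point. Then*
$$\theta_{13}=\theta_{12}+\theta_{23}+\kappa(T).\tag{1}$$
*If $T$ is not a point and $\ell_i$ is the length of its side on $L_i$, then*
$$\ell_1:\ell_2:\ell_3=\sin\theta'_{23}:\sin\theta'_{13}:\sin\theta'_{12},\tag{2}$$
*where $\theta'_{12}\ge\theta_{12}$, $\theta'_{23}\ge\theta_{23}$ and $\theta'_{13}=\theta'_{12}+\theta'_{23}\le\theta_{13}$. In particular, $|\theta'_{ij}-\theta_{ij}|\le\kappa(T)$.*

*Proof* The concurrent case is clear. Otherwise, let $x_{ij}=L_i\cap L_j$. Reversing all three orientations if necessary, assume that $x_{13}$ follows $x_{12}$ on $L_1$. Then $x_{13}$ is to the right of $L_2$, so $x_{23}$ follows $x_{13}$ on $L_3$. Hence $x_{23}$ is to the left of $L_1$ and follows $x_{12}$ on $L_2$. The interior angles are therefore $\theta_{12}$, $\theta_{23}$ and $\pi-\theta_{13}$, and (1) is the Gauss–Bonnet formula. The Euclidean triangle with the same side lengths has angles at least as large [12, II.1.7], and its law of sines is (2). □

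**Lemma 2.2** *Let a metric with $K\le0$ be given near a closed disc $\overline D$ whose boundary is smooth and has positive geodesic curvature. Then $D$ is isometric to a convex subset of a Hadamard surface.*

*Proof* In outward normal coordinates, the metric is $dr^2+J^2d\phi^2$, with $J_{rr}\ge0$ and $J_r(0,\cdot)>0$. Multiply $J_{rr}$ by a nonnegative cutoff equal to one near $r=0$, and integrate twice with the same initial data. This gives a complete metric on the plane with $K\le0$. The function $r$ is convex outside $\overline D$, so no geodesic leaves $\overline D$ and returns. □

All connections are smooth and torsion-free, and their geodesics are regarded as unparametrized curves unless velocities are mentioned. In the $(s,t)$-plane, a graph with slope $p=t'(s)$ is a geodesic iff
$$t''=-\Gamma^t_{ss}+(\Gamma^s_{ss}-2\Gamma^t_{st})p+(2\Gamma^s_{st}-\Gamma^t_{tt})p^2+\Gamma^s_{tt}p^3 .$$
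We call the right side the *cubic* of the connection. Two connections have the same cubic at a point iff, at that point,
$$\nabla_vw=\nabla^0_vw+\psi(v)w+\psi(w)v\tag{3}$$
for a covector $\psi$. In this case, $\nabla_v\alpha=\nabla_v^0\alpha-3\psi(v)\alpha$ for every area form $\alpha$. Hence exactly one connection has a given cubic and makes a given area form parallel. The next computation is classical; compare [10].

**Lemma 2.3** *Suppose that $\nabla(ds\wedge dt)=0$ and that $\nabla^0$ has the same cubic as $\nabla$ at $z$. Let a symmetric 2-tensor $g$ and a function $\rho>0$ be differentiable at $z$, with $g$ and $\rho\,ds\wedge dt$ both $\nabla^0$-parallel at $z$. Then $Q=\rho^{-4/3}g$ satisfies $(\nabla_vQ)(v,v)=0$ at $z$.*

*Proof* By (3), $(\nabla_vg)(v,v)=-4\psi(v)g(v,v)$ and $v(\log\rho)=-3\psi(v)$. □

We also use two published results.

**(W)** In dimension at least three, a connection whose projective Weyl tensor vanishes has straight geodesics in suitable local coordinates (Weyl [13]).

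**(KM)** For a certain $N\ge2$, the $N$-jet of any planar metric at a point can be perturbed arbitrarily little so that the following holds. For a metric with the perturbed jet, on every connected neighborhood of the point, each quadratic first integral of the geodesic flow is a constant multiple of the metric (Kruglikov and Matveev [14, Theorem 5]).

## 3 Convexifiable Equilibrium Problems

Let $m\ge2$, and write points of $\mathbb R^m$ as $z=(s,t)$ or $x=(x',x_m)$, with $s,x'\in\mathbb R^{m-1}$. A *regular family* is a smooth function $h(a,z)=h_a(z)$, with $a\in\mathbb R^{m-1}$, defined on a product of open sets and such that
$$\partial_th\ne0,\qquad \det\partial_aP\ne0,\qquad\text{where } P(z,a):=-\nabla_sh/\partial_th .$$
The level sets of $h_a$ are the *leaves with label $a$*. They are graphs with gradient $P$. We associate with $h$ the bifunction
$$F_h(x,y):=|h(x',y)-h(x',x)|.\tag{4}$$

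**Example 3.1** The bifunction of [2, Example 3.1] is $|h_0(y)-h_0(x)|$, where $h_a(s,t)=(s-a)^2+t^2$ and $t>0$. It involves one foliation, which polar coordinates straighten. In (4), the foliation turns with $x$. When $m=2$, the solutions of any smooth equation $t''=\Lambda(s,t,t')$ near a given initial condition are the leaves of a regular family: let $a$ parametrize the initial slope, and let $h$ be the initial value.

The following terms refer to the leaves in a neighborhood of $z_0$ with labels near $a_0$. We say that, at $(a_0,z_0)$, the family $h$ is

- *linearizable* iff the leaves lie in hyperplanes in some smooth coordinates;
- *nonpositively curved* ($m=2$) iff they are geodesics of a smooth metric with $K\le0$;
- *Newtonian* ($m=2$) iff there are smooth coordinates $(\tau,u)$ and a smooth $f$ such that each leaf is a solution of $u''=f(\tau,u)$ or a line $\tau=\mathrm{const}$.

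In the last case, the leaves are geodesics of the connection whose only Christoffel symbol is $\Gamma^u_{\tau\tau}=-f$.

**Theorem 3.1** *Let $z_0\in\mathbb R^m$ and $a_0=z_0'$, and let $h$ be a regular family defined near $(a_0,z_0)$.*

*(i) If $m=2$, then $F_h$ is convexifiable near $z_0$ iff $h$ is nonpositively curved at $(a_0,z_0)$.*

*(ii) If $m=2$, then $F_h$ is almost convexifiable near $z_0$ iff $h$ is nonpositively curved or Newtonian at $(a_0,z_0)$.*

*(iii) If $m\ge3$, then $F_h$ is almost convexifiable near $z_0$ iff it is convexifiable near $z_0$, iff $h$ is linearizable at $(a_0,z_0)$.*

**Remark 3.1** The classes in (i) and (ii) differ. The solutions of the first Painlevé equation $u''=6u^2+\tau$ are not, even locally, the geodesics of a metric [15].

The bifunction $F_h$ is nonnegative, so only its convexity is of interest. The necessary conditions, however, apply to every continuous problem whose best-reply sets include a regular family.

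**Corollary 3.1** *Let $U\ni z_0$ be open and bounded, let $F$ be continuous on $\overline U\times\overline U$, and let $h$ be a regular family defined near $\{a_0\}\times\overline U$. Suppose that, for each $(a,c)$ near $(a_0,h(a_0,z_0))$, there is $x\in U$ such that the minimizers of $F(x,\cdot)$ on $\overline U$ form the set $\{y\in\overline U:h_a(y)=c\}$. If $F$ is almost convexifiable on $U$, then, at $(a_0,z_0)$, $h$ is nonpositively curved or Newtonian when $m=2$, and linearizable when $m\ge3$.*

**Example 3.2** Let $\varphi(r)=r^2+r^4$ and $h_a(s,t)=t-\varphi(s-a)$. No polynomial $\Lambda$ satisfies $\Lambda(\varphi'(r))=\varphi''(r)$ on an interval, because $\varphi'$ has degree three and $\varphi''$ has degree two. So the leaves are nowhere the geodesics of a connection. On $U=(-1,1)^2$, put
$$F_\beta(x,y)=f_\beta(x,y)-f_\beta(x,x),\qquad f_\beta(x,y)=\big(y_2+x_2-\varphi(y_1+x_1)\big)^2+\beta y_1^2 .$$
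By Corollary 3.1, $F_0$ has positive uniform distance from the convexifiable bifunctions. The same is then true of $F_\beta$ for small $\beta>0$. Yet $x^*=0$ solves this problem, and each $F_\beta(x,\cdot)$ separately is a strongly convex quadratic function in global polynomial coordinates.

The sign of the curvature is itself a restriction, and obstructions already occur with finitely many constraints.

**Corollary 3.2** *There is a regular planar family $h$ such that all the functions $F_h(x,\cdot)$ are quasiconvex for one smooth Riemannian metric on a convex neighborhood of $0$, but $F_h$ is not almost convexifiable near $0$.*

**Corollary 3.3** *There are finitely many translates of the curve $t=s^2+s^4$, any two crossing exactly once and no three concurrent, with the following property. No homeomorphism of $\mathbb R^2$ onto a convex subset of a Hadamard surface makes both closed sides of every curve convex. In particular, this pseudoline arrangement is not homeomorphic to an arrangement of geodesics in a Hadamard surface.*

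All the necessity statements come from one property. Given homeomorphisms $\iota_n$ of an open set $U\ni z_0$ onto convex subsets of $m$-dimensional Hadamard manifolds $M_n$, we identify $U$ with its images, which are open by invariance of domain. We write $[z,w]_n\subset U$ for the geodesic segment of $M_n$.

**(H)** There are such $\iota_n$, numbers $\eta_n\to0$, and neighborhoods $A_0$ of $a_0$ and $V_0\subset U$ of $z_0$, with $h$ defined on $A_0\times U$, such that
$$\min\{h_a(z),h_a(w)\}-\eta_n\le h_a(y)\le\max\{h_a(z),h_a(w)\}+\eta_n$$
for all $a\in A_0$, $z,w\in V_0$ and $y\in[z,w]_n$.

**Proposition 3.1** *Let a regular family $h$ satisfy (H). If $m=2$, then $h$ is nonpositively curved or Newtonian at $(a_0,z_0)$, and it is nonpositively curved if $M_n$ and $\iota_n$ do not depend on $n$. If $m\ge3$, then $h$ is linearizable at $(a_0,z_0)$.*

### 3.1 Limits of Angles

In Sects. 3.1 and 3.2, we assume (H) with $m=2$. We fix a nonprincipal ultrafilter on $\mathbb N$. Limits in $n$ are taken along it, and "for large $n$" means for all $n$ in a member of it. We orient $M_n$ so that $\iota_n$ preserves orientation.

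Changing the signs of $h$ and $a$ if necessary, assume that $\partial_th>0$ and $\partial_aP>0$. Choose an open interval $A\Subset A_0$ around $a_0$ and an open disc $W\Subset V_0$ centered at $z_0$. Since $|z-z_0|^2$ is strictly convex along the leaves near $z_0$, we can make them so small that every leaf in $W$ with label in $A$ is connected.

We call these leaves *curves* and orient them by increasing $s$. An *arc* $\sigma$ is a compact nontrivial piece of a curve, and $|\sigma|$ is the increment of $s$ along it. A *triangle* is bounded by three arcs with distinct labels. Along a curve with label $b$,
$$\frac{d}{ds}h_a=\partial_th_a\cdot\big(P(z,b)-P(z,a)\big),\tag{5}$$
which has the sign and the order of magnitude of $b-a$. Hence $(h_a,h_b)$ is a chart on $W$ when $a\neq b$. Moreover, for $V\Subset W$ there is $C_0$ such that
$$\text{curves with labels $a\ne b$ through $z,z'\in V$ meet if } C_0|z-z'|\le|a-b|.\tag{6}$$

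Under magnification by $1/\delta$ about $z$, with $\delta\to0$, curves with label $a$ converge in $C^1$ to straight lines of slope $P(z,a)$. Two points whose limiting chord has this slope are joined by an arc whose label tends to $a$. We can therefore copy at small scale any finite Euclidean construction by joins and transversal intersections that uses these slopes.

A *line* is a sequence $L=(L_n)$ of oriented complete geodesics such that $L_n$ passes through $z_n$ and then $w_n$, where $z_n\to z$, $w_n\to w$, and $w$ follows $z\ne w$ on a curve. This curve is the *trace* of $L$, and its label is the label of $L$.

**Lemma 3.1**

*(i) If $z_n\to z$ and $w_n\to w$, with $z,w$ on one curve, then each neighborhood of the piece of that curve between $z$ and $w$ contains $[z_n,w_n]_n$ for large $n$.*

*(ii) The limits in $W$ of points of a line are exactly the points of its trace, and passing to the limit weakly preserves order.*

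*(iii) If lines $L,L'$ have labels $a<b$ and their traces meet at $y$, then, for large $n$, $L_n'$ crosses $L_n$ from right to left at a point tending to $y$.*

*Proof* (i) In a chart $(h_a,h_b)$, where $a$ is the label of the curve, surround the piece by a thin rectangle. By (H), the connected set $[z_n,w_n]_n$ misses its boundary for large $n$.

Suppose now that the vertices of geodesic triangles $T_n$ converge to those of a triangle $T$. By (i), their boundaries have, for large $n$, the same winding numbers about all points of any given compact set disjoint from $\partial T$. Thus $T_n$ has the orientation of $T$, contains any given compact subset of its interior, and lies in any given open disc in $W$ containing $T$. We use this repeatedly.

(ii) Let $z_n,w_n$ define a line $L$ with label $a$, and let $y_n\in L_n$ tend to $y\in W$. If $y_n\in[z_n,w_n]_n$, apply (i). If $y_n$ follows $w_n$, then (H) places $h_b(w)$ between $h_b(z)$ and $h_b(y)$ for all $b$. By (5), $h_b(y)\ge h_b(w)$ for $b<a$, and the reverse inequality holds for $b>a$. Letting $b\to a$ shows that $y$ is on the trace, and it is not before $w$. The remaining case is symmetric.

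Both rays of $L_n$ leave every compact disc in $W$, so connectedness shows that all points of the trace are attained. By (i), betweenness is preserved, and hence so is order.

(iii) By (ii), a compact connected set above the trace of $L$ misses $L_n$ for large $n$. We may enlarge it to contain the apex of a small triangle based on the trace. The orientation of this triangle shows that the set is to the left of $L_n$. Likewise, sets below the trace are to the right. By (5), the trace of $L'$ passes at $y$ from below to above. Now apply (i) and (ii). □

Write $\theta_n(L,L')$ for the angle in (iii), and $\kappa_n$ for the curvature measure of $M_n$. If four lines $L^1,\dots,L^4$ have strictly increasing labels and pairwise meeting traces, then (1), used twice, gives
$$\theta_n(L^2,L^3)\le\theta_n(L^1,L^4)\quad\text{for large }n.\tag{7}$$
Together with (6), this compares angles at different points without any bound on the metrics.

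Let $L(z,a)$ be the line through $z$ and a fixed later point of the curve with label $a$ through $z$. Put $\theta_n(z;a,b)=\theta_n(L(z,a),L(z,b))$ for $a<b$. By (1), this is additive over adjacent intervals of labels.

Fix any $z_1\in W$, a disc $V\Subset W$ centered at $z_1$, and any open interval $I\subset A$. We will shrink $V$ and $I$ finitely many times, always keeping the center $z_1$. By additivity, some subinterval $[a,b]\subset I$ has $\theta_n(z_1;a,b)\le1/2$ for large $n$. Using (6) and (7), we may therefore assume that *lines with distinct labels in $I$ whose traces meet in $V$ make an angle of at most $1/2$ for large $n$*.

**Lemma 3.2** *Given $z\in V$, $a<b$ in $I$ and $\gamma>0$, there is a neighborhood $N$ of $z$ with $\kappa_n(N)\le\gamma\,\theta_n(z;a,b)$ for large $n$.*

*Proof* By additivity, some $[a',b']\subset[a,b]$ has $\theta_n(z;a',b')\le\gamma\,\theta_n(z;a,b)$ for large $n$. Take a small triangle with labels in $(a',b')$ and with $z$ in its interior. The geodesic triangle $T_n$ with the same vertices contains a fixed neighborhood of $z$. By (1), (6) and (7), $\kappa_n(T_n)\le\theta_{13}\le\theta_n(z;a',b')$. □

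Thus curvature is locally negligible in comparison with the angles, however fast they tend to zero. This allows us to use von Staudt's classical construction of a harmonic net.

**Lemma 3.3** *For $z\in V$ and $a_1<a_2<a_3<a_4$ in $I$, the cross-ratio of the directions of the lines $L(z,a_i)$ in $T_zM_n$ tends to the cross-ratio of the slopes $P(z,a_i)$.*

*Proof* Write $L^i=L(z,a_i)$. For a line $E$ with label $a<a_4$ whose geodesics pass through $z$, put
$$\chi_n(E)=\cot\theta_n(E,L^4),\qquad \chi(E)=\frac1{P(z,a_4)-P(z,a)} .$$
These are projective coordinates with pole $L^4$, and both increase with the label. We must prove that
$$\lim_n\frac{\chi_n(L^3)-\chi_n(L^1)}{\chi_n(L^2)-\chi_n(L^1)}=\frac{\chi(L^3)-\chi(L^1)}{\chi(L^2)-\chi(L^1)}=:R.\tag{8}$$

*Step 1: one harmonic conjugate.* Let $E^-,E$ be two such lines. They may depend on a small parameter $\delta$, provided that their labels tend to limits $a^-<a<a_4$ in $I$ as $\delta\to0$. Fix $c>a_4$ in $I$, and fix $c'>c$ close to $c$.

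Make the following construction in $M_n$. Take a point $O$ of $E^-$ whose limit has Euclidean distance $\delta$ from $z$. Through $O$, draw lines with labels $c$ and $c'$. They meet $E$ at $X,X'$ and $L^4$ at $Y,Y'$, respectively. Let $D=XY'\cap X'Y$ and $E^+=zD$, and let $E^+$ meet $OX$ and $OX'$ at $G$ and $G'$.

By Lemma 3.1, this converges to the same construction with curves. After magnification, the latter converges as $\delta\to0$ to a Euclidean complete quadrangle. The slopes of $XY'$, $X'Y$ and $OD$ are close to $P(z,c)$, and the slope of $E^+$ lies between those of $E$ and $L^4$. So all the labels involved belong to $I$. The harmonic property of the quadrangle gives
$$\chi(E^+)-\chi(E)=\chi(E)-\chi(E^-)+o(1)\qquad(\delta\to0).\tag{9}$$

At each named point, the labels of distinct lines differ by at least a positive constant independent of $\delta$. By (6) and (7), each angle between them is at least one of finitely many quantities $\theta_n(z;b,b')$, with $b,b'$ independent of $\delta$. By Lemma 3.2, the curvature of a neighborhood of the whole figure is an arbitrarily small fraction of all these angles once $\delta$ is small. Therefore, by (2), the triangles of the figure satisfy the Euclidean law of sines up to factors whose limits in $n$ tend to one as $\delta\to0$. Write $\approx$ for equality up to such a factor.

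Put $[O,G;X,Y]=|OX|\,|GY|/(|OY|\,|GX|)$, with distances measured in $M_n$. The law of sines in $zOX$, $zOY$, $zGX$ and $zGY$ shows that this is $\approx$ the corresponding ratio of sines at $z$, since all other factors cancel. The same argument applies on $OX'$, and with center $D$. Projecting first from $z$ and then from $D$, we obtain
$$[O,G;X,Y]\approx[O,G';X',Y']\approx[O,G;Y,X]=[O,G;X,Y]^{-1}.$$
So the ratio of sines at $z$ is $\approx1$, which means that
$$\chi_n(E^+)-\chi_n(E)\approx\chi_n(E)-\chi_n(E^-).\tag{10}$$

*Step 2: iteration.* Fix a large integer $k$. Let $E^0=L^1$, and choose $E^1$ with $\chi(E^1)-\chi(E^0)=(\chi(L^2)-\chi(L^1))/k$. Apply Step 1 repeatedly to obtain $E^j$ for $j\le kR+3$. By (9), for small $\delta$, the line $L^2$ lies between $E^{k-1}$ and $E^{k+1}$, and $L^3$ lies between two lines $E^j$ with $|j-kR|\le2$. By (10), the values $\chi_n(E^j)$ are equally spaced up to relative errors that vanish with $\delta$. The left side of (8) thus lies between $(kR-2)/(k+1)$ and $(kR+2)/(k-1)$. Let $k\to\infty$. □

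**Lemma 3.4** *After shrinking $V$ and $I$, there are $\varepsilon_n\in(0,1]$, $c_0>0$ and a Lipschitz function $\omega$ on $V\times I$ with the following property. If lines $L,L'$ have labels $a<b$ in $I$ and their traces meet at $z\in V$, then*
$$\lim_n\frac{\theta_n(L,L')}{\varepsilon_n}=\omega(z,b)-\omega(z,a)\ge c_0(b-a).$$
*Moreover, $\varepsilon:=\lim\varepsilon_n$ satisfies $0\le\varepsilon\omega\le1/2$, and $\varepsilon>0$ if $M_n$ and $\iota_n$ do not depend on $n$.*

*Proof* Choose a linear isomorphism $B_n:\mathbb R^2\to T_{z_1}M_n$ of norm one that sends the direction $(1,P(z_1,a))$ to the unoriented direction of $L(z_1,a)$ for three fixed labels. By Lemma 3.3, for every $a\in I$ the latter direction is that of $B_n(1,p_n(a))$, where $p_n(a)\to P(z_1,a)$. Put $\varepsilon_n=|\det B_n|$, which is constant if $M_n$ and $\iota_n$ are. Then
$$\frac{\sin\theta_n(z_1;a,b)}{\varepsilon_n}=\frac{|p_n(b)-p_n(a)|}{|B_n(1,p_n(a))|\,|B_n(1,p_n(b))|}.$$
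The nonzero seminorm $\lim|B_n\,\cdot\,|$ vanishes on at most one direction. Shrink $I$ to exclude it. Then $\Theta(z;a,b):=\lim\theta_n(z;a,b)/\varepsilon_n$ is finite and positive at $z=z_1$ for all $a<b$ in $I$.

Fix $c_1<c_2<c_3$ in $I$. By (6) and (7), after shrinking $V$, both $\Theta(z;c_1,c_2)$ and $\Theta(z;c_2,c_3)$ lie between positive constants on $V$. By Lemma 3.3, the function
$$a\longmapsto\lim_n\varepsilon_n^{-1}\tan\theta_n(z;c_1,a),\qquad a\in[c_1,c_3],$$
is a Möbius function of $P(z,a)$. It is determined by its values at $c_1,c_2,c_3$, which range in a compact set of increasing triples. Its derivative on $[c_1,c_3]$ is therefore between positive constants. Since the angles are at most $1/2$, there are $c_0,C>0$ such that
$$c_0(b-a)\le\Theta(z;a,b)\le C(b-a)\qquad(z\in V,\ c_1\le a<b\le c_3).$$

For labels in $(c_1,c_3)$, inequality (7) places the limit in the statement between $\Theta(z;a+\eta,b-\eta)$ and $\Theta(z;a-\eta,b+\eta)$ for all small $\eta>0$. So it equals $\Theta(z;a,b)$. For labels in a compact subinterval, small $V$ and $\eta=C_0|z-z'|$, we also get
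$$\Theta(z';a,b)\le\Theta(z;a-\eta,b+\eta)\le\Theta(z;a,b)+2C\eta .$$
Take $I$ to be the interior of this subinterval, and put $\omega(z,a)=\Theta(z;\inf I,a)$. □

### 3.2 The Limit Geometry

From now on, arcs lie in $V$ and have labels in $I$. We regard $\mathbb R^2$ as the algebra of numbers $x+\mathrm jy$ with $\mathrm j^2=-\varepsilon^2$. Then
$$\exp(\mathrm jr)=\cos(\varepsilon r)+\mathrm j\,S(r),\qquad S(r)=\varepsilon^{-1}\sin(\varepsilon r),$$
where $S(r)=r$ if $\varepsilon=0$. Multiplication by $\exp(\mathrm jr)$ preserves area and the form $x^2+\varepsilon^2y^2$.

Let $T$ be a triangle with sides $\sigma_1,\sigma_2,\sigma_3$ and labels $a_1<a_2<a_3$. Let $\Theta_{ij}$ be the value of $\omega(\cdot,a_j)-\omega(\cdot,a_i)$ at $\sigma_i\cap\sigma_j$, and let $T_n$ be the geodesic triangle with the same vertices. By (1) and Lemma 3.4,
$$\kappa(T):=\lim_n\frac{\kappa_n(T_n)}{\varepsilon_n}=\Theta_{13}-\Theta_{12}-\Theta_{23},\qquad0\le\kappa(T)\le C\operatorname{diam}T.\tag{11}$$

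Let $d_n(\sigma)$ be the distance in $M_n$ between the ends of an arc $\sigma$. Fix an arc $\sigma_0$, and put $\ell(\sigma)=\lim d_n(\sigma)/d_n(\sigma_0)$.

**Lemma 3.5** *There is a positive function $\lambda$ on $V\times I$ such that $\ell(\sigma)=\int_\sigma\lambda(\cdot,a)\,ds$ for every arc with label $a$. Moreover, there is a locally Lipschitz one-form $e=e^1+\mathrm je^2$ on $V$, with $\det e>0$, such that*
$$e_z(1,P(z,a))=\lambda(z,a)\exp(\mathrm j\,\omega(z,a)).\tag{12}$$

*Proof* *Step 1: $\ell$ is finite, positive and additive.* Call two arcs comparable iff the ratio of their $d_n$ has a finite positive limit. By (2) and Lemma 3.4, the sides of a triangle are comparable. Two arcs of one curve with a common end $z$ are sides of two triangles that share a very short transversal side at $z$. Hence all arcs of one curve are comparable. Two curves that meet in $V$ carry two sides of a small triangle, and any two curves in $V$ are linked by a finite chain of such meetings. So $0<\ell<\infty$.

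If $z,w,w'$ are consecutive points of a curve, the lines $zw$ and $ww'$ have the same trace. By Lemma 3.4, their angles with a transversal line through $w$ differ by $o(\varepsilon_n)$. Thus the angle $zww'$ tends to $\pi$. The cosine inequality for $K\le0$ now shows that $\ell$ is additive.

In the limit, (2) becomes
$$\ell(\sigma_1):\ell(\sigma_2):\ell(\sigma_3)=S(\Theta'_{23}):S(\Theta'_{13}):S(\Theta'_{12}),\tag{13}$$
with $\Theta'_{13}=\Theta'_{12}+\Theta'_{23}$ and $|\Theta'_{ij}-\Theta_{ij}|\le\kappa(T)$. By the addition formula for $S$,
$$\ell(\sigma_2)=\ell(\sigma_1)\exp(-\mathrm j\Theta'_{12})+\ell(\sigma_3)\exp(\mathrm j\Theta'_{23}).\tag{14}$$

*Step 2: the density.* Fix distinct labels $a,b,b'$, and work near a given point of $V$. Let $\sigma,\sigma'$ be arcs with label $a$. Suppose that their initial points $z,z'$ lie on one curve with label $b$, and their final points on another. Put $\delta=|\sigma|$.

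If $|z-z'|$ is a sufficiently small multiple of $\delta$, then $z$ is joined to the final point of $\sigma'$ by an arc $\sigma''$ whose label $a''$ is close to $a$. This arc cuts the quadrilateral into two triangles. By (11) and (13), both $\ell(\sigma)/\ell(\sigma'')$ and $\ell(\sigma')/\ell(\sigma'')$ equal
$$\frac{S(\omega(z,b)-\omega(z,a''))}{S(\omega(z,b)-\omega(z,a))}\,(1+O(\delta)).$$
Hence $\ell(\sigma')/\ell(\sigma)=1+O(\delta)$.

In general, insert $O(1+|z-z'|/\delta)$ intermediate arcs. Since $|\sigma'|/|\sigma|=1+O(|z-z'|+\delta)$, we obtain
$$\frac{\ell(\sigma')}{|\sigma'|}=\frac{\ell(\sigma)}{|\sigma|}\exp O(|z-z'|+\delta).$$

Any two nearby points $z,z'$ are joined by a path of length $O(|z-z'|)$ along two curves with labels $b$ and $b'$. Consequently, each of the four Dini derivatives of $\ell$ along curves with label $a$ changes by a factor $\exp O(|z-z'|)$ from $z$ to $z'$. By Lebesgue's theorem on monotone functions, the four are finite and equal on a dense set. They are therefore finite and equal everywhere. Their common value $\lambda(\cdot,a)$ is locally Lipschitz, and it is positive because $\ell>0$.

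*Step 3: linearity.* Fix $z$ and $a_1<a_2<a_3$. Put $v_i=(1,P(z,a_i))$, and write $v_2=r_1v_1+r_3v_3$. Let $T_\delta$ be a triangle with these labels such that $\sigma_1$ and $\sigma_2$ start at $z$, and $\sigma_1,\sigma_2,\sigma_3$ have displacements $\delta r_1v_1,\ \delta v_2,\ \delta r_3v_3$, up to $O(\delta^2)$. Multiply (14) by $\delta^{-1}\exp(\mathrm j\omega(z,a_2))$ and let $\delta\to0$. This shows that the right side of (12) is an affine function of $P(z,a)$, which defines $e_z$. Its values for two fixed labels show that $e$ is locally Lipschitz and that $\det e>0$. □

Put $g=(e^1)^2+\varepsilon^2(e^2)^2$. This tensor is positive definite if $\varepsilon>0$ and has rank one if $\varepsilon=0$. Let $t''=\Lambda(z,t')$ be the smooth equation of the curves, defined by $\Lambda(z,P)=P_s+PP_t$.

**Lemma 3.6** *After shrinking $V$, for almost every $z\in V$ there is a connection $\nabla^z$ near $z$ whose cubic at $z$ equals $\Lambda(z,\cdot)$ on $P(z,I)$, and for which $g$ and $e^1\wedge e^2$ are parallel at $z$.*

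*Proof* By Lemmas 3.2 and 3.4, the measures $\kappa_n/\varepsilon_n$ on $\overline V$ have bounded mass for large $n$, once $V$ is small. Let $\mu$ be their weak limit. If an open disc $B\subset V$ contains $T$, then $\kappa(T)\le\mu(\overline B)$. At almost every $z$, the form $e$ is differentiable and $\mu(\overline B(z,r))=O(r^2)$. Fix such a point. By (12), every $\omega_a:=\omega(\cdot,a)$ is differentiable at $z$.

For the triangles $T_\delta$ above, $\kappa(T_\delta)=O(\delta^2)$. By (11), $\kappa(T_\delta)$ is also the increment of $\omega_{a_2}$ along $\sigma_2$ minus the increments of $\omega_{a_1}$ along $\sigma_1$ and of $\omega_{a_3}$ along $\sigma_3$. Hence, at $z$,
$$d\omega_{a_2}(v_2)=r_1\,d\omega_{a_1}(v_1)+r_3\,d\omega_{a_3}(v_3).$$
So there is a covector $\zeta$ with $(d\omega_a-\zeta)(1,P(z,a))=0$ at $z$ for all $a\in I$. Define
$$\tilde\omega_a(w)=\omega_a(w)-\zeta(w-z),\qquad\tilde e_w=\exp(-\mathrm j\,\zeta(w-z))\,e_w .$$

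Along $\sigma_i$, the function $\tilde\omega_{a_i}$ stays within $o(\delta)$ of a constant $\phi_i$. Therefore
$$\Theta'_{ij}=\phi_j-\phi_i+o(\delta),\qquad\int_{\sigma_i}\tilde e=\ell(\sigma_i)\exp(\mathrm j\phi_i)+o(\delta^2).$$
Now (14) gives $\oint_{\partial T_\delta}\tilde e=o(\delta^2)$. The area of $T_\delta$ is of order $\delta^2$, so, by Stokes' theorem, the first-order Taylor polynomial of $\tilde e$ at $z$ is closed. Thus $\tilde e=dZ+o(|w-z|)$ for a quadratic map $Z$, which is a chart near $z$.

Let $\nabla^z$ be the flat connection of this chart. Replacing $e$ by $\tilde e$ changes neither $g$ nor $e^1\wedge e^2$, so both are parallel at $z$. Along the curve with label $a$ through $z$, the function $\tilde\omega_a$ is stationary at $z$. By (12), so is the direction of the image of this curve under $Z$. The curve therefore satisfies the geodesic equation of $\nabla^z$ at $z$. □

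*Proof of Proposition 3.1 for $m=2$* By Lemma 3.6 and continuity, $\partial_p^4\Lambda(z,P(z,a))=0$ on $V\times I$. The initial choices of $z_1\in W$ and $I\subset A$ were arbitrary. The identity therefore holds on a dense subset of $W\times A$, and hence everywhere. So $\Lambda$ is a cubic with smooth coefficients. Let $\nabla$ be the connection with this cubic and with $\nabla(ds\wedge dt)=0$.

Now take $z_1=z_0$. By Lemmas 2.3 and 3.6, the locally Lipschitz tensor
$$Q=(\det e)^{-4/3}g\tag{15}$$
satisfies $(\nabla_vQ)(v,v)=0$ almost everywhere. In flow-box coordinates for the geodesic flow, it follows that $Q(\dot\gamma,\dot\gamma)$ is constant on every affinely parametrized $\nabla$-geodesic in $V$.

Such a tensor is smooth, by the argument of [14, Sect. 2.3]. Given $z$, choose three nearby points in three distinct unoriented directions from $z$. For $w$ near $z$, let $\gamma_k:[0,1]\to V$ be the short geodesic from the $k$th point to $w$. The three numbers
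$$Q(\dot\gamma_k(1),\dot\gamma_k(1))=Q(\dot\gamma_k(0),\dot\gamma_k(0))$$
depend smoothly on $w$, and they determine $Q_w$ smoothly.

*Suppose that $\varepsilon>0$.* Then $g=\varepsilon^4(\det Q)^{-2}Q$ is a smooth Riemannian metric. At almost every $z$, its Levi-Civita connection agrees with $\nabla^z$, so its cubic is $\Lambda$. By (12), the $g$-angle between curves with labels $a<b$ in $I$ is $\varepsilon(\omega_b-\omega_a)$. By (11), a triangle has angle sum $\pi-\varepsilon\kappa(T)\le\pi$. Applying Gauss–Bonnet to small triangles gives $K\le0$. By Lemma 3.4, this case occurs when $M_n$ and $\iota_n$ are independent of $n$.

*Suppose that $\varepsilon=0$.* Then $Q=\beta^2$ for a continuous nowhere vanishing one-form $\beta$, which must be smooth, and $(\nabla_v\beta)(v)=0$. Locally, write $\beta=q\,d\tau$ with $q>0$. By integration along the level curves of $\tau$, choose $u$ such that $d\tau\wedge du=q^{-3/2}ds\wedge dt$.

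Let $\nabla^0$ have cubic $\Lambda$ and make $d\tau\wedge du$ parallel. In (3), we then have $d\log q=2\psi$. Hence
$$0=(\nabla_v\beta)(v)=q\,(\nabla^0_vd\tau)(v)+\big(v(\log q)-2\psi(v)\big)\beta(v)=q\,(\nabla^0_vd\tau)(v).$$
In the coordinates $(\tau,u)$, all symbols $\Gamma^\tau_{ij}$ of $\nabla^0$ thus vanish. Since $d\tau\wedge du$ is parallel, $\Gamma^u_{u\tau}=\Gamma^u_{uu}=0$ as well. Only $\Gamma^u_{\tau\tau}$ remains, so $h$ is Newtonian. □

### 3.3 Higher Dimensions

Here curvature plays no role. Condition (16) below is the vanishing of the classical Hachtroudi tensor; see [16] for the corresponding flatness criterion in the holomorphic setting. We include a direct argument for smooth data.

*Proof of Proposition 3.1 for $m\ge3$* Fix $z$ near $z_0$. The leaf through $z$ with gradient $p$ is given by
$$\Delta t=p\cdot\Delta s+\tfrac12\Phi(p,\Delta s)+O(|\Delta s|^3),$$
where $\Phi$ is quadratic in its second argument.

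Fix $p_0$ near $P(z_0,a_0)$ and a unit vector $\xi$. Let $w=z+(\delta\xi,t_1)$ lie on the leaf with gradient $p_0$. In a fixed small ball about $p_0$, the gradients of the leaves through both $z$ and $w$ form a hypersurface $\Sigma_\delta$. By the implicit function theorem, it is an $O(\delta)$ perturbation of the hyperplane $\Pi=\{p:(p-p_0)\cdot\xi=0\}$.

Take points of $[z,w]_n$ at Euclidean distance $\delta/2$ from $z$, and let $z+(s_2,t_2)$ be an accumulation point. By (H), it lies on all these leaves. Thus $t_2=p\cdot s_2+O(\delta^2)$ for every $p\in\Sigma_\delta$. This forces $s_2=r\delta\xi+O(\delta^2)$, with $|r|\le1/2$ and $|r|$ bounded away from zero. Subtracting the expansions at the two points gives
$$t_2-rt_1=p\cdot(s_2-r\delta\xi)+\tfrac12(r^2-r)\delta^2\Phi(p,\xi)+O(\delta^3)\qquad(p\in\Sigma_\delta).$$
Divide by $\delta^2$ and pass to a subsequential limit as $\delta\to0$. We find that $\Phi(\cdot,\xi)$ is affine on $\Pi$ near $p_0$. Writing $D_q$ for differentiation in $p$ in the direction $q$, we have proved that
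$$D_q^2\Phi(p,\xi)=0\quad\text{whenever }q\cdot\xi=0.\tag{16}$$

Polarizing and differentiating (16), we see that the $k$th differential of $\Phi(\cdot,\xi)$ vanishes if two of its arguments are orthogonal to $\xi$. Hence the polynomial $D_q^k\Phi$ in $(q,\xi)$ vanishes to order $k-1$ on the real quadric $q\cdot\xi=0$. Since $m-1\ge2$, the indefinite form $q\cdot\xi$ is irreducible, so $(q\cdot\xi)^{k-1}$ divides $D_q^k\Phi$.

The degree in $\xi$ is two, so $D^4_q\Phi=0$. Thus $\Phi$ is a polynomial in $p$ of degree at most three. Its quadratic part is divisible by $p\cdot\xi$ and its cubic part by $(p\cdot\xi)^2$. Consequently,
$$\Phi(p,\xi)=p\cdot\Gamma^s(v,v)-\Gamma^t(v,v),\qquad v=(\xi,p\cdot\xi),$$
for a quadratic map $\Gamma=(\Gamma^s,\Gamma^t)$ that depends smoothly on $z$. This says that the leaves are totally geodesic for the connection with symbols $\Gamma$.

For $v,w$ tangent to a leaf, the curvature vector $R(v,w)w$ is then tangent to it. This holds for an open set of hyperplanes, hence by analyticity for all. So $R(v,w)w\in\operatorname{span}(v,w)$. The projective Weyl tensor $\mathcal W$ has the same property, and all its traces vanish. For $w\neq0$, the map $v\mapsto\mathcal W(v,w)w$ kills $w$ and induces a scalar on $\mathbb R^m/\mathbb Rw$. Taking the trace shows that the scalar is zero. Hence $\mathcal W(v,w)w=B(v,w)w$ with $B$ bilinear, and the divergence in $w$ gives $(m+1)B=0$.

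The Bianchi identity now yields $\mathcal W=0$. By (W), the geodesics are straight in suitable coordinates, and so the leaves lie in hyperplanes. □

### 3.4 Proofs of the Main Results

*Proof of Theorem 3.1* *Necessity.* Let $G_n$ be convexifiable on $U$, with $|F_h-G_n|\le\eta_n/2$. For $a$ near $a_0$ and $z,w$ near $z_0$, there is $x\in U$ with $x'=a$ and $h_a(x)=(h_a(z)+h_a(w))/2$. For $y\in[z,w]_n$, quasiconvexity of $G_n(x,\cdot)$ gives
$$|h_a(y)-h_a(x)|\le\tfrac12|h_a(z)-h_a(w)|+\eta_n .$$
This is (H). If $F_h$ is itself convexifiable, we can use a constant sequence. Proposition 3.1 gives all the necessity statements.

*Sufficiency.* A sublevel set of $F_h(x,\cdot)$ is an intersection of sets $\{h_a\le c\}$ and $\{h_a\ge c'\}$. It suffices to make these convex. If $h$ is linearizable, use a small ball in the linearizing coordinates.

If $h$ is nonpositively curved, take a neighborhood of $z_0$ in which the leaves are connected and $|z-z_0|^2$ has positive definite covariant Hessian. Apply Lemma 2.2 to a small disc $D$ centered at $z_0$. Each leaf in $D$ is the intersection of $D$ with a complete geodesic, so both its sides are convex.

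Finally, let $h$ be Newtonian, with $z_0$ at $(\tau,u)=(0,0)$. The substitution $\tau=k^{-1}\tanh(k\tilde\tau)$, $u=\tilde u/\cosh(k\tilde\tau)$ turns the equation into
$$\tilde u''=k^2\tilde u+f(\tau,u)\cosh^{-3}(k\tilde\tau).$$
Taking $k$ large, we may assume that $f_u>0$ near $z_0$. As in the classical weak-field limit, choose $\Psi$ with $\Psi_u=f$ and put
$$g_\delta=(1+2\delta^2\Psi)\,d\tau^2+\delta^2du^2 .$$
This metric has $\Gamma^u_{\tau\tau}=-f$, and its other symbols tend smoothly to zero as $\delta\to0$. Its curvature is $-f_u+O(\delta^2)<0$.

Launch $g_\delta$-geodesics from the vertical segment through $z_0$ in the $(s,t)$-plane, with the initial directions of the leaves with label $a$. Let $h^\delta_a$ be constant along them and equal to $h_a$ on that segment. By smooth dependence on parameters, $h^\delta\to h$ smoothly on a fixed neighborhood of $(a_0,z_0)$. Since the connections converge, the disc $D$ of the preceding case can be chosen independently of small $\delta$. Thus each $F_{h^\delta}$ is convexifiable on $D$, and $F_{h^\delta}\to F_h$ uniformly. □

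*Proof of Corollary 3.1* Let convexifiable bifunctions $G_n$ tend uniformly to $F$. Fix $\eta>0$ and a finite $\eta$-net in a compact neighborhood of $(a_0,h(a_0,z_0))$ on which the hypothesis holds. For each $(a,c)$ in the net, take the corresponding $x$. The convex set
$$\{y\in U:G_n(x,y)\le\min F(x,\cdot)+\|F-G_n\|_\infty\}$$
contains $U\cap\{h_a=c\}$. By compactness, it lies in $\{|h_a-c|\le\eta\}$ for all sufficiently large $n$.

A segment with ends in $\{h_a\le c\}$ therefore stays in $\{h_a\le c+\eta\}$, because each excursion begins and ends on the leaf. The same holds with the inequalities reversed. Since $h$ is uniformly Lipschitz in $a$ near $a_0$, we obtain (H) with error $O(\eta)$. As $\eta$ is arbitrary, Proposition 3.1 applies. □

*Proof of Corollary 3.2* Apply (KM) to a round metric, and let $g_0$ be a smooth metric with the perturbed jet at $0$. It has positive curvature at $0$. Let $h_a(0,t)=t$, and let $h_a$ be constant on the $g_0$-geodesics that cross the $t$-axis with slope $a$. This is a regular family, and all $F_h(x,\cdot)$ are $g_0$-quasiconvex on a small convex ball.

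Suppose that $F_h$ is almost convexifiable near $0$. Then (15) is a nonzero quadratic first integral $Q$ of $\nabla$. By Lemma 2.3, $Q_0=(\det g_0)^{-2/3}g_0$ is another. The ratio $Q/Q_0$ is constant along geodesics in any parametrization. Hence $(\det g_0)^{2/3}Q$ is a quadratic first integral for $g_0$, and (KM) makes $Q$ a constant multiple of $Q_0$.

In particular, $Q$ is nondegenerate. So $\varepsilon>0$, and $g=\varepsilon^4(\det Q)^{-2}Q$ is a constant multiple of $g_0$. This contradicts the nonpositive curvature of $g$. □

*Proof of Corollary 3.3* Let $h$ be the family of Example 3.2. Leaves with distinct labels cross exactly once, because $\varphi(s-a)-\varphi(s-b)$ is a strictly monotone polynomial. Choose a dense sequence $(a_i,c_i)$ in $\mathbb R^2$, with distinct $a_i$ and no three leaves $\{h_{a_i}=c_i\}$ concurrent. Suppose that, for every $n$, some $\iota_n$ makes both closed sides of the first $n$ leaves convex.

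Choose two of the leaves far below the unit disc $V_0$, with labels near $-1$ and $1$, and one far above it, with label near $0$. Their sides containing $V_0$ have a compact intersection. For all sufficiently large $n$, it contains every segment $[z,w]_n$ with ends in $V_0$.

On this compact set, $h_a$ is uniformly Lipschitz in $a\in[-2,2]$. Each segment stays in every one of the $2n$ convex sides that contains its ends. By the density of the $(a_i,c_i)$, property (H) follows. Proposition 3.1 then makes the leaves geodesics of a connection near $0$, which was excluded in Example 3.2. □

## 4 Conclusions

For the bifunctions (4), we have determined locally which problems a Hadamard metric can convexify and which it can approximately convexify. In the plane, degenerating the metric produces exactly one new class, the Newton equations. The resulting obstructions persist under small uniform perturbations, can detect the sign of the curvature, and can occur with finitely many constraints.

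Our results concern reformulations in the same number of variables. We do not know what becomes possible when variables are added. The planar argument also depends on the sign of the curvature term in (1), and the corresponding closure problem for surfaces without conjugate points is left open.
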